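# Limits of Goal Achievement with Conditional Effects and Intermittent Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Amir bound the number of actions an agent needs to reach a goal when action effects are unknown and each fluent is observed at least once every $k$ steps. They assume that effects are unconditional. We determine how far this assumption can be relaxed, in terms of a known graph that records which fluents may condition the effects on which others. We consider deterministic domains with no dead ends, known conjunctive preconditions of bounded size, and observed failures and goal fluents.

Fix $k\ge2$ and a class of graphs closed under deleting vertices and adding isolated ones. Polynomially many actions suffice if and only if the maximum number $h$ of ancestors of a fluent is bounded on the class. Chang and Amir's algorithm, with exact filtering, attains a polynomial bound if and only if the graphs are also acyclic. Up to fixed polynomial factors, the optimal exponent of the number of available actions is $\Theta(2^h)$ for every $k\ge2$. For bijective effects, the optimal dependence on $h$ falls to a factor of $2^{\Theta(h)}$. All bounds count executed actions and place no limit on computation.

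## 1 Introduction

An agent often sees only part of its world at a time. The controller of a production line, for example, may poll its sensors in turn. Every station is then inspected regularly, yet a part moving down the line may never be seen. If the controller also does not know what its commands do, it must learn this from the readings while it works toward its goal.

Chang and Amir (2006) study this problem for STRIPS actions with unconditional effects. Their algorithm, PLAN-AND-EXECUTE, repeatedly runs a shortest plan that succeeds in some world consistent with its observations. When every fluent is observed at least once in $k$ steps, they give a bound on executed actions that is polynomial once $k$ and two parameters of the actions are fixed. They leave weaker assumptions to future work.

Conditional effects weaken the observation guarantee. They can copy information between fluents, so information can stay out of sight forever although no fluent does. We describe this flow by an *effect graph*. Let $\Delta$ and $h$ be the largest numbers of parents and of ancestors of a fluent, counting the fluent itself. Unconditional effects give $\Delta=h=1$.

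This paper identifies the graphs for which a polynomial bound survives. For known preconditions of bounded size, and graph classes closed under deleting vertices and adding isolated ones, the exact criteria are as follows.

| Observation gap | PLAN-AND-EXECUTE | Best agent |
|---|---|---|
| $k=1$ | $\Delta$ bounded | $\Delta$ bounded |
| any fixed $k\ge2$ | $h$ bounded and no cycles | $h$ bounded |

The first row is standard, and the second is our main result. We also quantify the cost of conditional effects. With action set $\mathcal A$, every agent can be forced to execute $\Omega(|\mathcal A|^{2^{h-3}})$ actions, even if $k=2$ and only one fluent is unobserved at each step. A new algorithm attains exponent $O(2^h)$ and depends only linearly on $k$.

The lower bounds hide a combination lock in whichever fluents are currently unobserved. Most of the work lies in showing that no harder example exists. The agent has no reset, may never identify the state, and cannot experiment freely because of preconditions. The key observation is that a precondition that blocks an experiment also exposes the state: repeating the failed action holds the world still until every sensor has reported. Thus blocked experiments test a hypothesis too.

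Section 2 defines the problem and Section 3 gives the algorithm. Section 4 states the bounds and the classification. Section 5 discusses earlier work, and the Appendix contains the proofs.

## 2 Problem definition

A *problem* consists of the following, all known to the agent:

- A finite set $\mathcal P$ of Boolean fluents. A *state* is an element of $\{0,1\}^{\mathcal P}$.
- A finite set $\mathcal A$ of actions.
- A goal formula $G$. The fluents that occur in it are the *goal fluents*.
- An *effect graph*, which is a loopless directed graph on $\mathcal P$.
- An initial belief $\phi^{(0)}$, which is a set of worlds.

Let $\mathsf{pa}(f)$ consist of $f$ and its in-neighbors. A *world* specifies an initial state and, for each action $a$, a precondition and an effect map. The precondition is a conjunction of literals on distinct fluents. The effect map $F_a$ sends states to states, and the value of $f$ in $F_a(s)$ depends only on the values of $\mathsf{pa}(f)$ in $s$.

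If its precondition holds in $s$, then $a$ *succeeds* and leads to $F_a(s)$. Otherwise it *fails* and leaves $s$ unchanged. Either outcome counts as one executed action, or *step*.

**Condition 2.1.** We assume the following throughout.

1. The true world belongs to $\phi^{(0)}$.
2. After each step, the agent learns whether the action succeeded. It sees the goal fluents initially and after each step.
3. From every reachable state, the goal can be reached in at most $r$ steps, where $r\ge1$.
4. After each step, the agent sees the values of some set of fluents. Each fluent is seen at least once in any $k$ consecutive steps.

The agent knows $r$ and $k$. An adversary may choose the observed sets using the true world and the past, but not the agent's future coin tosses. Chang and Amir reveal the goal fluents at the end of each plan. Item 2 is the version for arbitrary agents, which may use plans of length one.

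**Example 2.2.** Consider a conveyor with stations $f_0,\dots,f_n$ and goal $f_n$. There are no preconditions, and initially only $f_0$ is true. A world is given by a word $w\in\mathcal A^n$. Action $a$ makes the simultaneous updates
$$f_0\leftarrow\neg f_0,\qquad f_i\leftarrow f_{i-1}\wedge[a=w_i]\quad(1\le i\le n).$$
The effect graph is a path, and we can take $r=n+1$.

At time $t$, fluent $f_i$ can be true only if $t-i$ is even. Suppose the sensors report $f_i$ whenever $t-i$ is odd, and always report $f_n$. Then $k=2$, yet every report is "false" until the goal is reached. □

### 2.1 Parameters of a Problem

Let $\mathsf{anc}(f)$ consist of $f$ and all fluents with a directed path to $f$. Put
$$\Delta=\max_f|\mathsf{pa}(f)|,\qquad h=\max_f|\mathsf{anc}(f)|,\qquad D=2^h.$$
Because $\mathsf{anc}(f)$ contains the parents of its members, each $F_a$ induces a map on $\{0,1\}^{\mathsf{anc}(f)}$. Unlike the usual causal graph, the effect graph has no edges for preconditions. Every STRIPS domain with unconditional effects therefore fits the edgeless graph.

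Let $K$ be the number of distinct pairs (action, precondition) that occur in $\phi^{(0)}$. Known preconditions give $K=|\mathcal A|$. Unknown preconditions of at most $m$ literals give $K\le|\mathcal A|(2|\mathcal P|+1)^m$. Counting initial states, effect tables and preconditions gives
$$\log_2|\phi^{(0)}|\le|\mathcal P|+|\mathcal A||\mathcal P|2^{\Delta}+K.\tag{2.1}$$

A problem is *reversible* if every effect map of every world in $\phi^{(0)}$ is a bijection. In the absence of preconditions, this is Chang and Amir's condition that actions be one-to-one.

## 3 Planning and Probing Algorithm

A world of $\phi^{(0)}$ is *alive* if it agrees with all observations so far. A *candidate plan* is a shortest action sequence that succeeds and reaches $G$ in some alive world, starting from that world's current state. The true world is always alive, so a candidate plan has at most $r$ actions. Until the goal is reached it is also nonempty, because the goal fluents are observed.

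PLAN-AND-EXECUTE runs a candidate plan until it ends or an action fails, and then plans again. We always give it the exact set of alive worlds.

Algorithm 1 makes two changes. It repeats failed actions, and it occasionally interrupts itself to run a *probe*, which is a word from a fixed set $\Pi$. Probes can also be interrupted. This matters because a hypothesis can go wrong during a probe.

> **Algorithm 1** PLAN-AND-PROBE
>
> **Inputs** A problem, bounds $r$ and $k$, and a set $\Pi$ of nonempty words of length at most $\ell$
>
> **Returns** *Success* as soon as $G$ is observed to hold
>
> 1. Let $L=\max(r,\ell)$ and let $\pi$ be an empty queue.
> 2. With probability $1/(2L)$, replace $\pi$ by a uniformly random word of $\Pi$.
> 3. If $\pi$ is empty, fill it with a candidate plan.
> 4. Remove the first action from $\pi$ and execute it.
> 5. If it failed, execute it $k-1$ more times and empty $\pi$.
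> 6. Update the set of alive worlds and return to line 2.

One pass through lines 2–6 is a *move*, and it takes at most $k$ steps. A failed move gives $k$ consecutive observations of one state, so it reveals that state completely.

### 3.1 Choosing the Probes

A *machine* is a deterministic automaton with at most $D$ states and input alphabet $\mathcal A$ that emits $0$, $1$ or $\bot$ on each transition. Two states are *equivalent* if they emit the same output on every word. A set $U$ of words *separates* the machine if any two inequivalent states emit different outputs on some word of $U$.

**Lemma 3.1.** *The following hold.*

1. *There is a family $\mathcal U$ of at most $(D|\mathcal A|)^D$ sets, each consisting of at most $D$ nonempty words of length at most $D$, with this property. For every machine and every action $b$, some $U\in\mathcal U$ contains the word $b$ and separates the machine.*
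2. *One word $u^*$ of length $6D^6|\mathcal A|^2$ separates every machine in which each action permutes the states.*

*Proof.* See Appendix 7.1. □

For general problems we use the family $\mathcal U$ of part 1. For reversible problems we use $\mathcal U=\{\{u^*,b\}:b\in\mathcal A\}$. In both cases $\Pi$ is the union of the sets in $\mathcal U$.

## 4 Bounds on the Number of Actions

### 4.1 Lower Bounds for Every Agent

Call a problem with a given observation schedule *$N$-hard* if, for every $T$, every agent reaches the goal within $T$ steps with probability at most $T/N$. The probability is over the agent's coins and a uniformly random true world from $\phi^{(0)}$.

**Theorem 4.1.** *The following problems exist for all $n\ge1$ and $h\ge4$. Each has no preconditions, a known initial state, one goal fluent, and a known schedule of period two with $k=2$.*

1. *For $|\mathcal A|\ge2$: an $|\mathcal A|^n$-hard problem whose effect graph is a path on $n+1$ fluents, with $r=n+1$.*
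2. *For $|\mathcal A|\ge2$: an $|\mathcal A|^{2^{h-3}}$-hard problem with $h$ fluents and $r=2^{h-2}$, in which only one fluent is unobserved at each step.*
3. *For $|\mathcal A|\ge2^{n+1}$: an $(|\mathcal A|/2)^{2^n-1}$-hard problem with $O(n)$ fluents, $\Delta\le10$ and $r=O(n2^n)$.*
4. *A reversible $2^n$-hard problem with two actions, $O(n)$ fluents, $\Delta\le10$ and $r=O(n)$.*

*Proof.* See Appendix 7.2. □

Part 1 needs only effect conditions of one literal. Part 3 shows that the exponent of $|\mathcal A|$ can be exponential in the number of fluents even when all conditions are short. With $k=1$, the same problems need only $O(r|\mathcal A||\mathcal P|)$ actions, by the next theorem.

### 4.2 Planning without Probes

**Theorem 4.2.** *Suppose that preconditions are known and have at most $m$ literals, where $m\ge1$. The following hold for PLAN-AND-EXECUTE under any rule for choosing among candidate plans.*

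1. *If $k=1$, it reaches the goal in $O(r|\mathcal A||\mathcal P|2^\Delta)$ steps.*
2. *If the effect graph is acyclic, it reaches the goal in $O\big(r|\mathcal A||\mathcal P|(2|\mathcal A|3^{mh})^{hk}\big)$ steps.*
3. *For all $c\ge2$ and $n\ge1$ there is a problem on which it succeeds within $T$ plans with probability at most $T2^{-n}$, for a uniformly random true world. The effect graph is a $c$-cycle together with $n+2$ isolated fluents, and $k=m=2$, $|\mathcal A|=2n+2$, $r=n+2$.*

*Proof.* See Appendix 7.3. □

In an acyclic graph, information can remain hidden for at most $hk$ steps, so a window of recent observations can stand in for the state. A single cycle removes this limit.

### 4.3 Planning with Probes

**Theorem 4.3.** *Let $0<\delta<1$ and $M=\ln(2|\phi^{(0)}|/\delta)$. Under Condition 2.1, with probability at least $1-\delta$, PLAN-AND-PROBE reaches the goal within*
$$k\,r^2M^2(|\mathcal P|+K)\,(2^h|\mathcal A|)^{O(2^h)}$$
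*steps. For reversible problems, the last factor improves to $(2^h|\mathcal A|)^{O(1)}$. The implied constants are absolute.*

*Proof.* See Appendix 7.4. □

The proof shows that a world that survives the probes can have mispredicted their outcomes at only a few past times. It then sorts moves into a limited number of types. A world that handles one move correctly also handles any later move of that type that it enters correctly. An unsuccessful plan must therefore refute a candidate precondition or lie close in time to a move of a rare type.

Unknown preconditions enter only through $K$ and $M$. By Theorem 4.1(2), the exponent $O(2^h)$ cannot be replaced by $o(2^h)$ for any $k\ge2$, even at the price of a fixed polynomial in the other parameters. By Theorem 4.1(4), the reversible factor $2^{O(h)}$ cannot be replaced by $2^{o(h)}$, even when $\Delta\le10$.

### 4.4 Classification of Effect Graphs

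Fix $k\ge1$ and $m\ge2$. Consider the problems whose effect graph lies in a class $\mathcal C$ and whose preconditions are known and have at most $m$ literals. An agent is *polynomial on $\mathcal C$* if some polynomial in $r,|\mathcal A|,|\mathcal P|$ bounds its steps to the goal with probability at least $1/2$. This must hold for every such problem, true world and schedule that meet Condition 2.1.

**Theorem 4.4.** *Let $\mathcal C$ be closed under deleting vertices and adding isolated vertices.*

1. *For $k=1$, some agent is polynomial on $\mathcal C$ if and only if $\Delta$ is bounded on $\mathcal C$. PLAN-AND-EXECUTE is then such an agent.*
2. *For $k\ge2$, some agent is polynomial on $\mathcal C$ if and only if $h$ is bounded on $\mathcal C$.*
3. *For $k\ge2$, PLAN-AND-EXECUTE is polynomial on $\mathcal C$ if and only if $h$ is bounded on $\mathcal C$ and every graph in $\mathcal C$ is acyclic.*

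*Proof.* See Appendix 7.5. □

## 5 Related Work

The closest work is (Chang & Amir 2006), from which we take the setting, the treatment of failure, and candidate plans. Amir and Chang (2008) learn deterministic action models from partially observed traces and bound the cost of maintaining the belief. Bolander, Gierasimczuk, and Occhipinti Liberman (2021) study the learning of partially observable domains, including their observation functions. Neither classifies the number of actions needed to reach a goal.

Under full observation, polynomial bounds are known for factored models with few parents (Kearns & Koller 1999) and for planning operators with short conditions (Walsh & Littman 2008; Mehta, Tadepalli, & Fern 2011). Our statements for $k=1$ are standard arguments of this kind, included for comparison. Conditional effects have also been learned safely from traces (Mordoch *et al.* 2024) and through exploration (Jewett, Solow, & Saisubramanian 2026).

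Combination locks go back to (Moore 1956) and give exponential lower bounds for POMDPs (Krishnamurthy, Agarwal, & Langford 2016). The nearest lower bound is that of Shi, Liang, and Shroff (2023). They show that querying only some state components at each step can require a number of episodes exponential in the horizon. Their learner chooses its queries, whereas our schedule is imposed. Our examples are deterministic, show every fluent at every second step, and tie the exponent to the effect graph.

Lemma 3.1 adapts classical tools. Part 1 is Moore's partition refinement. Part 2 combines random distinguishing sequences for permutation automata (Rivest & Schapire 1993) with the union bound used for universal traversal sequences (Aleliunas *et al.* 1979). Identifying states by the outcomes of tests is the basis of (Angluin 1987), and Rivest and Schapire do this without resets. Liu *et al.* (2022) append test sequences to optimistic policies in episodic POMDPs.

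The bounds of these learning methods are polynomial in the total number of states, which here can be $2^{|\mathcal P|}$. Nor can one simply run them on each ancestor set, because fluents outside the set decide which experiments can be executed. The proof of Theorem 4.3 handles such blocked experiments. We know of no earlier polynomial action bound for cyclic conditional effects under worst-case intermittent observation.

## 6 Conclusion

For the graph classes of Theorem 4.4 and any fixed $k\ge2$, a polynomial action bound extends exactly as far as bounded ancestor sets. Executing candidate plans alone suffices exactly when there are also no cycles. The worst-case cost is doubly exponential in $h$, and singly exponential for reversible problems.

The lower bounds of Theorem 4.1 rely on worlds that cannot be held still. An action known to change nothing would reduce any $k$ to $k=1$ at a factor $k$ in steps. The upper bounds assume exact beliefs and unrestricted planning time. The constant in the exponent $\Theta(2^h)$ remains open, as does the classification of graph classes for reversible problems.

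## 7 Appendix

### 7.1 Proof of Lemma 3.1

*Part 1.* Start with $U=\{b\}$, and write $y\sim y'$ if $y$ and $y'$ emit the same output on every word of $U$. Suppose some word $au$, with $a\in\mathcal A$ and $u$ empty or in $U$, distinguishes two states related by $\sim$. Add it to $U$ and repeat. Each addition splits a class, so there are at most $D-1$ additions.

When the process stops, related states emit the same symbol on each action and move to related states. They are therefore equivalent. The set $U$ has at most $D$ words, each of length at most $D$. Each word is specified by a letter and an earlier or empty word. Padding this description to $D$ entries by repetition shows that at most $(D|\mathcal A|)^D$ sets arise.

*Part 2.* Fix a machine whose actions are permutations, and fix two inequivalent states. The pairs of states reachable from this pair form a digraph on $\nu\le D^2$ vertices, with one edge for each pair and action. It is strongly connected, and all in-degrees and out-degrees equal $|\mathcal A|$. It has an edge $e$ on which the two outputs differ.

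Under uniformly random actions, the successive edges form an irreducible, doubly stochastic Markov chain. Each edge thus has mean return time $\nu|\mathcal A|$. So, from the head of any edge, the walk reaches its tail and crosses it in expected time $\nu|\mathcal A|$.

Take a path of at most $\nu-1$ edges from the head of $e$ to the current vertex. Apply the preceding bound to its edges in reverse order, and then to $e$. The walk crosses $e$ in expected time at most $\nu^2|\mathcal A|\le D^4|\mathcal A|$, from any vertex. By Markov's inequality, each block of $2D^4|\mathcal A|$ letters crosses $e$ with conditional probability at least $1/2$.

A random word of $3D^2|\mathcal A|$ blocks therefore misses $e$ with probability at most $2^{-3D^2|\mathcal A|}$. Pad all machines to $D$ states with fixed points. There are at most $(3D)^{D|\mathcal A|}D^2<2^{3D^2|\mathcal A|}$ choices of a machine and a pair, so some word works for all of them. □

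### 7.2 Proof of Theorem 4.1

**Lemma 7.1.** *A problem with $N$ worlds is $N$-hard if both of the following hold for every action sequence.*

1. *All worlds in which the goal has not yet been reached give the same observations.*
2. *At most one world reaches the goal for the first time at the last step.*

*Proof.* Fix the agent's coins. Until it succeeds, it follows one action sequence that does not depend on the world. The first $T$ steps of this sequence succeed in at most $T$ worlds. □

*Part 1.* Use Example 2.2. The goal holds only if the last $n$ actions spell $w$, so Lemma 7.1 applies.

*Part 2.* Put $n=2^{h-3}$, which is even. The fluents are a counter of $h-3$ bits, two flags $z_0,z_1$, and the goal $g$. All are initially false. A world is a word $w_0\cdots w_{n-1}\in\mathcal A^n$.

When the counter equals $i$ and action $a$ is taken, let
$$v=([i=0]\vee z_{i\bmod2})\wedge[a=w_i].$$
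The counter increases modulo $n$, and
$$z_{(i+1)\bmod2}\leftarrow v,\qquad z_{i\bmod2}\leftarrow0,\qquad g\leftarrow v\wedge[i=n-1].$$

At time $t$, everything except $z_{t\bmod2}$ is observed. The counter equals $t\bmod n$, and the observed flag is false. The goal holds exactly when a full counter period has just spelled $w$, and this can be arranged within $2n$ steps from any state. Lemma 7.1 applies with $N=|\mathcal A|^n$.

Parts 3 and 4 use a general way of hiding the state.

**Lemma 7.2.** *Consider worlds with no preconditions, a common initial state, $p$ fluents, one goal fluent $g$, and parent sets of size at most $\Delta$, where $\Delta\ge2$. They can be simulated step for step with $2p$ fluents and parent sets of size at most $2\Delta$, so that a schedule of period two with $k=2$ reveals only $g$. Reversibility is preserved.*

*Proof.* Keep $g$. Use two copies $x,y$ of the other fluents, and add a clock bit. Initially $x$ holds the initial values, $y=0$, and the clock is $0$. Action $a$ maps
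$$(x,y,g,0)\mapsto(y,x',g',1),\quad\text{where }(x',g')=F_a(x,g),$$
$$(x,y,g,1)\mapsto(y',x,g',0),\quad\text{where }(y',g')=F_a(y,g).$$
This is a bijection if $F_a$ is. A copied fluent has at most $\Delta+2$ parents, and $g$ has at most $2\Delta$.

The simulated state alternates between the two copies, and the other copy is always zero. The schedule shows everything except the copy in use. □

Below, a *ring* is a list of fluents $e_1,\dots,e_\lambda$ that every action shifts cyclically. Initially $e_1$ is true and all other fluents of the domain are false. A *period* is one revolution of the ring.

*Part 3.* A world is a sequence $w_1,\dots,w_{2^n-1}$ of distinct actions. Action $w_i$ has label $i$, and every other action has label $0$. There are at least $(|\mathcal A|/2)^{2^n-1}$ worlds.

Use two $n$-bit registers $x,y$. Let $y^+$ equal $x$ if $x=y+1$ as integers, and $0$ otherwise. Take a circuit with $O(n)$ gates of fan-in at most two that computes $y^+$ and $[y^+=2^n-1]$. Give each gate a fluent, which is recomputed from the gate's inputs at every step. Add a ring whose length $\lambda$ is the circuit's depth plus two.

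When $e_1$ holds, the action writes its label to $x$. When $e_\lambda$ holds, the gates have settled, and their outputs are copied to $y$ and $g$. At all other times $x$, $y$ and $g$ keep their values. Every parent set has size at most three.

The goal is reached exactly when $2^n-1$ consecutive completed periods began with $w_1,\dots,w_{2^n-1}$. From any reachable state, one can finish the period, clear $y$ using label $0$, and enter this sequence. Thus $r=O(n2^n)$. Apply Lemmas 7.2 and 7.1.

*Part 4.* The actions are $0$ and $1$, and a world is a word $w\in\{0,1\}^n$. Use a ring of length $3n+1$ and fluents $x_1,\dots,x_n,y_1,\dots,y_n,g$. With $y_0$ denoting true, action $a$ makes the updates
$$\begin{aligned}
x_i&\leftarrow x_i\oplus(e_i\wedge a),\\
y_i&\leftarrow y_i\oplus\big((e_{n+i}\vee e_{3n+2-i})\wedge y_{i-1}\wedge[x_i=w_i]\big),\\
g&\leftarrow g\oplus(e_{2n+1}\wedge y_n).
\end{aligned}$$
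The old values can be recovered from the new ones in this order: the ring, $x$, $y_1,\dots,y_n$, and $g$. Hence both effect maps are bijections. Every parent set has size at most five.

In each period, the first $n$ actions give $x$ any desired value. The remaining steps toggle $g$ exactly when $x=w$, and restore every $y_i$ to false. Thus $r=O(n)$. Since $x$ depends only on the actions, at most one world first reaches the goal at any given step. Apply Lemmas 7.2 and 7.1. □

### 7.3 Proof of Theorem 4.2

Suppose a candidate plan drawn from world $\psi$ does not reach the goal. Then some observation during its execution contradicts $\psi$. Call the first step at which this happens the plan's *surprise*. Each plan has at most $r$ steps, so for parts 1 and 2 it suffices to count surprises.

*Part 1.* After the first step, the state is always known. A later surprise reveals the value of $f$ after some action $a$, for one assignment to $\mathsf{pa}(f)$. Every world that remains alive has this table entry right. There are at most $|\mathcal A||\mathcal P|2^\Delta$ entries.

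*Part 2.* Let $C$ be a union of ancestor sets. For $t\ge hk$, the *$C$-window* at time $t$ lists the actions, the success flags, and the observations of $C$ at steps $t-hk+1,\dots,t$.

We claim that, in a fixed world alive at $t$, this window determines the values of $C$ at $t$. Define the depth of $f$ as the number of vertices on a longest path ending at $f$. It is at most $h$. We show by induction that a fluent of depth $d$ is determined at all times from $t-hk+dk$ to $t$.

Such a fluent is observed during the $d$th group of $k$ steps in the window. From then on, its value can be computed from its previous value and those of its other parents. These parents have smaller depth and are already determined. This proves the claim.

At most $hk$ surprises occur in the first $hk$ steps. Consider a later one, at step $t+1$ with action $a$. There are two cases.

- The action failed. Let $C$ be the ancestors of its precondition fluents.
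- The action succeeded, and some observed fluent $f$ was mispredicted. Let $C=\mathsf{anc}(f)$.

The *context* of the surprise consists of $a$, the mark "failure" or the name $f$, and the $C$-window at $t$.

No context occurs twice. If one did, the claim would give the true world the same values on $C$ on both occasions, and hence the same outcome. The world $\psi$ behind the later plan would likewise make the same prediction on both occasions. Since $\psi$ survived the earlier observation, the later one could not contradict it.

Finally, $|C|\le mh$, so there are at most $|\mathcal A|(|\mathcal P|+1)(2|\mathcal A|3^{mh})^{hk}$ contexts.

*Part 3.* The cycle consists of $z_0,\dots,z_{c-1}$, with indices taken modulo $c$. The isolated fluents are $p_0,\dots,p_n$ and the goal $g$. All are initially false. A world is a word $w\in\{0,1\}^n$. The actions are these.

- $\mathsf{start}$ has no precondition. It sets $p_0$ and $z_0$ and clears everything else.
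- $a_{i,b}$, for $1\le i\le n$ and $b\in\{0,1\}$, requires $p_{i-1}$. It clears $p_{i-1}$, sets $p_i$, performs $z_i\leftarrow z_{i-1}\wedge[b=w_i]$, and clears the other cycle fluents.
- $\mathsf{open}$ requires $p_n\wedge z_n$ and sets $g$.

The schedule has period $n+2$. At step $i+1$ of a period, for $0\le i\le n$, it hides only $z_i$. At the last step it hides nothing. Since $c\ge2$, no fluent is hidden twice in a row.

When $g$ and all cycle fluents are false, the unique shortest plan in world $w'$ is
$$\mathsf{start},\ a_{1,w'_1},\ \dots,\ a_{n,w'_n},\ \mathsf{open}.$$
In every world $w\ne w'$, this plan takes one period and gives the same observations. It fails at its last step and leaves the cycle fluents false. For fixed coins, the algorithm therefore tries a fixed sequence of words, one per plan, until it meets $w$. □

### 7.4 Proof of Theorem 4.3

Fix the true world. In this proof, time counts moves. Let $s_t$ be the true state after move $t$. For $\psi\in\phi^{(0)}$, define $s_t^\psi$ by starting from $\psi$'s initial state and applying its effect maps for the actions that actually succeeded. While $\psi$ is alive, this is its current state.

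**Monitors.** World $\psi$ has one *monitor* for each goal fluent $f$. It also has one for each pair $(f,b)$ such that $f$ occurs in its precondition for $b$.

A monitor is a machine with states $\{0,1\}^{\mathsf{anc}(f)}$. Its transitions are induced by $\psi$'s effect maps, ignoring preconditions. A goal monitor emits the value that $f$ has before each action. The monitor $(f,b)$ emits that value on action $b$, and $\bot$ on all other actions. Write $\mathsf{out}_\mu(s,u)$ for the output of monitor $\mu$ on word $u$, started from the restriction of $s$.

For each monitor $\mu$, fix a separating set $U_\mu\in\mathcal U$. If $\mu=(f,b)$, choose it to contain the word $b$. Lemma 3.1 permits this. In the reversible case, a bijective effect map induces a surjection on $\{0,1\}^{\mathsf{anc}(f)}$, and hence a permutation.

**Readings.** Suppose $u$ is run in the true world from state $s$, stopping at the first failure. Let $j(s,u)$ be the number of actions that succeed, and let $s'$ be the state reached. The *reading* $\rho_\mu(s,u)$ is a word of length $|u|$, defined as follows.

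- For a goal monitor, the first $j(s,u)$ symbols are the true values of $f$ before the successful actions.
- For a monitor $(f,b)$, each of the first $j(s,u)$ symbols is $\bot$ unless its action is $b$. In that case it is the value of $f$ required by $\psi$'s precondition for $b$.
- In both cases, the remaining symbols are $\mathsf{out}_\mu(s',u')$, where $u'$ is $u$ without its first $j(s,u)$ letters.

Thus a blocked probe is completed inside $\psi$, from the true state that the failure reveals. Readings have two properties.

**(R1)** For fixed $\psi$, $\mu$ and $u$, the reading depends only on $j(s,u)$ and the restriction of $s$ to $\mathsf{anc}(f)$. This holds because the true effect maps also act on $\{0,1\}^{\mathsf{anc}(f)}$.

**(R2)** Suppose $u$ is run from time $t$, to its end or through its first failed move, and $\psi$ is alive afterwards. Then $\mathsf{out}_\mu(s_t^\psi,u)=\rho_\mu(s_t,u)$. Indeed, $\psi$ agrees with the observed goal fluents, its preconditions hold at the successful actions, and it agrees with the entire state at a failure.

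Say that $\psi$ is *$\mu$-right* at time $t$ if
$$\mathsf{out}_\mu(s_t^\psi,u)=\rho_\mu(s_t,u)\quad\text{for all }u\in U_\mu.$$
It is *right* if this holds for all its monitors, and *wrong* otherwise. A *fault* of $\psi$ is a time, before the goal is reached, at which $\psi$ is alive and wrong. Put
$$q=\lceil4L|\Pi|M\rceil,\qquad B=\ell q.$$

**Lemma 7.3.** *With probability at least $1-\delta/2$, no world has more than $B$ faults.*

*Proof.* Condition on the history up to a fault $t$ of $\psi$. Choose a word $u$ that witnesses that $\psi$ is wrong. The next move loads $u$, and the following $\ell-1$ moves load no probe, with probability at least
$$\frac1{2L|\Pi|}\Big(1-\frac1{2L}\Big)^{\ell-1}\ge\eta:=\frac1{4L|\Pi|}.$$
In this event, (R2) shows that by time $t+\ell$ either $\psi$ is no longer alive or the goal has been reached.

Let $t_1$ be the first fault, and let $t_{i+1}$ be the first fault at or after $t_i+\ell$. Given the history up to $t_i$, the time $t_{i+1}$ exists with probability at most $1-\eta$. If there are more than $\ell q$ faults, then $t_{q+1}$ exists. This has probability at most $(1-\eta)^q\le e^{-M}$. A union bound over $\phi^{(0)}$ completes the proof. □

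**Types.** Consider a successful move from $s$ to $s'$ by action $a$. For each $f\in\mathcal P$ and $U\in\mathcal U$, the move has the *type*
$$\Big(f,\ U,\ a,\ s|_{\mathsf{anc}(f)},\ \big(j(s,u),\,j(s',u)\big)_{u\in U}\Big).$$
Types refer only to the true world, and the agent need not know them. If each set in $\mathcal U$ has at most $\kappa$ words, the number of types is at most
$$Z=|\mathcal P|\,|\mathcal U|\,|\mathcal A|\,D\,(\ell+1)^{2\kappa}.$$

**Lemma 7.4.** *Let $\mu$ be a monitor of $\psi$ for fluent $f$. Suppose two successful moves have the same type for $(f,U_\mu)$. If $\psi$ is $\mu$-right before and after the first move, and before the second, then it is $\mu$-right after the second.*

*Proof.* By (R1), the readings on $U_\mu$ are the same before both moves. The two states of $\psi$ before these moves therefore emit the same outputs on $U_\mu$. Since $U_\mu$ separates $\mu$, they restrict to equivalent monitor states. Their successors under $a$ are then equivalent too.

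The true states after the two moves have the same restriction to $\mathsf{anc}(f)$ and the same values $j(\cdot,u)$ for $u\in U_\mu$. By (R1), their readings agree. Outputs and readings coincide after the first move, so they coincide after the second. □

**Novel moves.** A successful move is *novel* if it is among the first $2B+1$ moves of some type.

A failed move with action $b$ in state $s$ *refutes* the pair $(b,p)$ if the conjunction $p$ holds in $s$. Since the move reveals $s$, no world with precondition $p$ for $b$ survives it. A failed move is *novel* if it is the first to refute one of the $K$ pairs that occur in $\phi^{(0)}$.

Altogether there are at most $J=(2B+1)Z+K$ novel moves.

Toss the coins for line 2 in advance, and divide the moves into consecutive blocks of $B+2L$. A block is *calm* if its last $2L$ coins load no probe.

**Lemma 7.5.** *Suppose no world has more than $B$ faults. Then every calm block that is completed without reaching the goal contains a novel move.*

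*Proof.* Let the block start at time $t_0$. The queue never holds more than $L$ actions, so it is empty at some time $t$ with $t_0+B\le t\le t_0+B+L$. A candidate plan is then drawn from a world $\psi$ that is alive at $t$. It runs within the block, without interruption, until it ends or fails. Let $t'$ be the time after its last successful action, with $t'=t$ if there is none.

*Case 1: $\psi$ is right at all times in $[t,t']$.* The first symbol of a goal monitor's reading is always the true value of its fluent. So $s_{t'}^\psi$ and $s_{t'}$ agree on the goal fluents. Had the plan been completed, the goal would have been reached. Hence move $t'+1$ fails, say with action $b$.

We then have $j(s_{t'},b)=0$, so the reading of each monitor $(f,b)$ on the word $b$ is $s_{t'}(f)$. Because $\psi$ is right, $s_{t'}^\psi$ and $s_{t'}$ agree on all fluents of $\psi$'s precondition $p$ for $b$. The plan is valid in $\psi$, so $p$ holds in $s_{t'}$, and the move refutes $(b,p)$.

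No earlier move refuted this pair, because $\psi$ was alive at $t$ and the moves between $t$ and $t'$ succeeded. So move $t'+1$ is novel.

*Case 2: $\psi$ is wrong at some time in $[t,t']$.* Let $t^*$ be the first such time, and let $\mu$ be a monitor for which $\psi$ is not $\mu$-right at $t^*$.

Since $\psi$ is alive at $t$, it is wrong at no more than $B$ of the times $0,\dots,t$. In particular, it is right at some time in $[t-B,t]$, and this time precedes $t^*$. Let $\tau$ be the last time before $t^*$ at which $\psi$ is $\mu$-right. Then $\tau\ge t-B\ge t_0$, so move $\tau+1$ lies in the block.

World $\psi$ is $\mu$-right before this move and not after it. The move therefore succeeded, since a failed move changes neither the true state nor that of $\psi$.

Consider an earlier move of the same type for the fluent and separating set of $\mu$. By Lemma 7.4, it begins or ends at a time when $\psi$ is wrong. There are at most $B$ such times up to $\tau$, because none lies strictly between $t$ and $t^*$. Each is adjacent to at most two moves. Hence at most $2B$ earlier moves have this type, and move $\tau+1$ is novel. □

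Blocks are calm independently, each with probability $(1-1/(2L))^{2L}\ge1/4$. By the Chernoff bound, more than $J$ of the first $\lceil8J+32\ln(2/\delta)\rceil$ blocks are calm, except with probability at most $\delta/2$. By Lemmas 7.3 and 7.5, the goal is reached within these blocks with probability at least $1-\delta$.

A move takes at most $k$ steps, and $B\ge\max(2L,M)$. The number of steps is therefore
$$O\big(kB^2(Z+K)\big),\qquad\text{where }B=O(r\ell^2|\Pi|M).$$
For general problems, we can take $\ell=\kappa=D$, with $|\mathcal U|\le(D|\mathcal A|)^D$ and $|\Pi|\le D|\mathcal U|$. For reversible problems, $\ell=6D^6|\mathcal A|^2$, $\kappa=2$, $|\mathcal U|=|\mathcal A|$ and $|\Pi|=|\mathcal A|+1$. Substitution gives both bounds. □

### 7.5 Proof of Theorem 4.4

Sufficiency follows from Theorem 4.2(1) for part 1, from Theorem 4.3 and (2.1) for part 2, and from Theorem 4.2(2) for part 3.

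For necessity, note that a world that fits a graph still fits it after edges are added. Likewise, a schedule that is valid for $k$ is valid for every larger gap. There are three obstructions.

*Unbounded $\Delta$.* For each $n$, deleting vertices gives a graph in $\mathcal C$ that consists of a fluent $g$ and $n$ of its in-neighbors $x_1,\dots,x_n$. Let the goal be $g$, and let all fluents be initially false and always observed. Use $n$ actions that each flip one $x_i$, and one action that performs $g\leftarrow[x=w]$ for an unknown $w\in\{0,1\}^n$. We can take $r=n+1$, and the problem is $2^n$-hard by Lemma 7.1. So no agent is polynomial, for any $k$.

*Bounded $\Delta$ and unbounded $h$.* A graph with no directed path of $n$ edges has $h\le\Delta^n$. Hence the graphs in $\mathcal C$ contain arbitrarily long directed paths. Delete the vertices off such a path, and apply Theorem 4.1(1) with two actions. No agent is polynomial for $k\ge2$.

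*A cycle.* Suppose some graph in $\mathcal C$ has a directed cycle. Delete the other vertices and add $n+2$ isolated ones. By Theorem 4.2(3), PLAN-AND-EXECUTE is not polynomial for $k\ge2$. □
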